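\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Trading Fairness for Stability in \\ Multistage Maxmin Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The objective in multistage maxmin allocation is the sum of a fairness term and a stability term. Suppose that an algorithm must earn $1-\eps$ times the fairness term of an optimal solution, plus $\beta$ times its stability term. How large can $\beta$ be in polynomial time? When single time steps can be solved exactly, known algorithms give $\beta=\eps$ offline and $\beta=\frac{w}{w+1}\eps^2$ with $w$-lookahead. We show that the answer depends on the number of distinct positive values that a player has at a time step. With one positive value per player, the answer is $\eps^{1/2-o(1)}$ unless P = NP: a deterministic 1-lookahead algorithm achieves $\beta=\sqrt{\eps}/4$ for all $\eps\leq 1/4$ simultaneously, and a smaller exponent is NP-hard to achieve even offline. For these inputs we also raise the offline approximation ratio from $1/2$ to $10/19$. With two positive values per player, it is NP-hard to achieve any $\beta>\eps$, or any ratio above $1/2$, even if every time step splits into independent parts of constant size.
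\end{abstract}

\section{Introduction}

In the maxmin allocation problem, a set $E$ of $m$ indivisible entities is shared among a set $P$ of $n$ players, and the aim is to make the poorest player as well off as possible. It is NP-hard to achieve a ratio above $1/2$~\cite{BD05}, and a recent preprint excludes polylogarithmic approximations under a weak form of the exponential time hypothesis~\cite{Barriers}. A ratio of $\Omega(n^{-\delta})$ is possible for every fixed $\delta>0$~\cite{CCK09}. The problem can be solved exactly by bipartite matching if the values are \emph{binary}, by which we mean that each player has a single positive value, which may differ from player to player. For example, the entities may be workers and the players may be sites. If every qualified worker counts equally towards the demand of a site, then maximizing the smallest ratio of staff to demand is a problem with binary values.

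Bampis, Escoffier and Mladenovic~\cite{BEM18} introduced a multistage version. The values and the permitted assignments change over time steps $1,\ldots,\tau$, and a solution $C$ has one allocation per step. Its \emph{fairness} $\nu(C)$ is the sum over the steps of the value received by the poorest player. Its \emph{stability} $\lambda(C)$ counts a reward $\Delta$ whenever an entity stays with its player from one step to the next. The objective is $\val(C)=\nu(C)+\lambda(C)$. A $\rho$-approximation algorithm for a single step yields an offline ratio of $\frac{\rho}{1+\rho}$ and a bounded competitive ratio with 1-lookahead~\cite{BEM18}. Cheng~\cite{Cheng21} improved the latter ratio and extended it to $w$-lookahead.

Cheng's analysis contains more than a ratio. Say that an algorithm has \emph{guarantee $(\alpha,\beta)$} if its output $A$ always satisfies
\[
\val(A)\geq \alpha\cdot\nu(O)+\beta\cdot\lambda(O),
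\]
where $O$ is an optimal offline solution. The proof of \cite[Theorem~4.3]{Cheng21} gives the guarantee $\bigl((1-\eps)\rho,\frac{w}{w+1}\eps^2\bigr)$ for every $\eps\in(0,1)$. Offline, one obtains $((1-\eps)\rho,\eps)$ by returning the better of a solution that ignores stability and a solution that ignores fairness. As Cheng remarks, his analysis credits the algorithm with only one of the two terms in each period. We ask for the true rate of exchange between them: \emph{which power of $\eps$ can be achieved in polynomial time?} To separate this question from the difficulty of a single step, we concentrate on inputs for which $\rho=1$ is available.

We prove the following results.
\begin{itemize}
\item For binary values, the exponent is $1/2$. A deterministic polynomial-time 1-lookahead algorithm has guarantee $(1-\eps,\sqrt{\eps}/4)$ for all $\eps\leq 1/4$ at once (Theorem~\ref{thm:sqrt}). Unless P = NP, for any $\eta>0$ and all sufficiently small $\eps$, no polynomial-time algorithm has guarantee $(1-\eps,\eps^{1/2-\eta})$, even offline with $\tau=2$ (Theorem~\ref{thm:hard1}).
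\item For binary values, the ratio $\frac{\rho}{1+\rho}=\frac12$ can be beaten. We obtain $\frac{10}{19}$ offline, and $\frac{10w}{19w+9}$ with randomization and $w$-lookahead (Theorem~\ref{thm:ratio}).
\item If a player may have two positive values, the exponent is $1$. Unless P = NP, no polynomial-time algorithm has a guarantee $(\alpha,\beta)$ with $\alpha+\beta>1$, even if every step splits into independent parts of constant size (Theorem~\ref{thm:hard2}). On such inputs the offline ratio of~\cite{BEM18} is optimal.
\end{itemize}
Both exponents are due to the limit on running time. Without it, 1-lookahead suffices for the guarantee $(1,1/4)$.

The closest work in technique is that of Chimani, Troost and Wiedera~\cite{CTW22}. They seek perfect matchings in two graphs with as many common edges as possible. They obtain the ratio $1/\sqrt{2\mu}$, where $\mu$ is the number of edges shared by the graphs, and ask whether a constant ratio is possible. We need a bound in terms of vertices instead of edges, and we get it from a sparse solution of a linear program. As by-products, we improve their ratio for dense bipartite graphs and answer their question in the negative, assuming P $\neq$ NP (Corollary~\ref{cor:matching}).

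\section{Notation}

The instance $I_t$ at time $t$ gives every entity $e$ a restriction list $L_t(e)\subseteq P$ and rational values $v_t(e,p)\geq 0$, with $v_t(e,p)=0$ for $p\notin L_t(e)$. An \emph{allocation} $X$ for $I_t$ is a set of pairs $(e,p)$ with $p\in L_t(e)$ in which no entity appears twice. For allocations $X$ for $I_t$ and $Y$ for $I_{t+1}$, let
\[
\nu(X)=\min_{p\in P}\sum_{e:(e,p)\in X}v_t(e,p),\qquad \lambda(X,Y)=\Delta\cdot|X\cap Y|.
\]
For a solution $C=(C_1,\ldots,C_\tau)$, we have $\nu(C)=\sum_t\nu(C_t)$ and $\lambda(C)=\sum_t\lambda(C_t,C_{t+1})$. An algorithm with $w$-lookahead fixes its allocation for $I_t$ after seeing $I_1,\ldots,I_{t+w}$. Instances outside $[1,\tau]$ have empty lists. The steps are independent if $\Delta=0$, so we assume that $\Delta>0$. In Sections~\ref{sec:alg} and~\ref{sec:analysis} we scale the input so that $\Delta=1$.

The values are binary if there are numbers $v_t(p)>0$ such that $v_t(e,p)\in\{0,v_t(p)\}$ for all $t$, $e$ and $p$.

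An entity $e$ is \emph{active} at time $t$ if $L_t(e)\cap L_{t+1}(e)\neq\emptyset$. Let $u_t$ be the number of such entities, and let $U=\sum_t u_t$. Let $\Lambda$ be the largest stability of any solution. A solution with stability $\Lambda$ can be found in polynomial time by a greedy algorithm for each entity~\cite{BEM18,Cheng21}. One solution collects $u_t$ for all even $t$, and another collects it for all odd $t$. Hence every solution $O$ satisfies
\begin{equation}
\lambda(O)\leq\Lambda\leq U\leq 2\Lambda. \label{eq:U}
\end{equation}
We read $0/0$ as $0$.

\section{Multistage allocation with binary values}
\label{sec:alg}

\subsection{Overview}

Suppose that the optimal solution keeps $k$ entities in place from time $t$ to time $t+1$. We will find two allocations that are as fair as the optimal ones and keep at least $k^2/(3u_t)$ entities in place. If $k$ is comparable to $u_t$, this collects a constant fraction of the stability at no cost in fairness. If $k$ is much smaller than $u_t$, then abandoning fairness earns $u_t$, which is far more stability than the optimal solution has. Weighting these two options by $1-\eps$ and $\eps$ gives stability $\Omega(k^2/u_t+\eps u_t)=\Omega(\sqrt{\eps}\,k)$.

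It is essential here that $u_t$ counts only the active entities. There may be many more inactive ones, and they constrain the allocations as well.

\subsection{Pairs of allocations}
\label{sec:pairs}

The \emph{levels} at time $t$ are $0$ and the numbers $j\cdot v_t(p)$ for $j\in[1,m]$ and $p\in P$. The fairness of any allocation for $I_t$ is a level. A level $\ell$ is \emph{feasible} if some allocation has fairness at least $\ell$.

Given $\ell$, let each player $p$ own $\lceil \ell/v_t(p)\rceil$ \emph{slots}. The \emph{positions} of an entity $e$ are the slots of the players $p$ with $v_t(e,p)>0$, together with a special position $\bot$. A \emph{placement} sends every entity to one of its positions so that every slot receives exactly one entity. A placement exists if and only if $\ell$ is feasible. A level with more than $m$ slots is infeasible, and any other level can be tested by bipartite matching. In particular, $I_t$ can be solved exactly.

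A \emph{fractional placement} is a non-negative vector $(\xi_{es})$, indexed by the entities and their positions, such that
\begin{equation}
\sum_s \xi_{es}=1 \ \text{ for every entity $e$},\qquad \sum_e \xi_{es}=1\ \text{ for every slot $s$}. \label{eq:place}
\end{equation}
There is no equation for $\bot$. The system is totally unimodular. So any linear function on the fractional placements is maximized by a placement, which can be found in polynomial time.

Fix feasible levels $\ell$ at time $t$ and $\ell'$ at time $t+1$. Let $s$ and $s'$ be positions of $e$ at these two times. The triple $(e,s,s')$ is \emph{stable} if some player in $L_t(e)\cap L_{t+1}(e)$ owns each of $s$ and $s'$ that is not $\bot$. Only active entities occur in stable triples.

Two placements yield two allocations as follows. An entity with a stable triple goes at both times to a player who witnesses this. Any other entity goes to the owner of its slot, or stays unassigned if it is at $\bot$. These allocations reach the levels $\ell$ and $\ell'$, and their stability is at least the number of stable triples used. Conversely, take allocations $X^*$ and $Y^*$ that reach the two levels. Fill the slots of each player with positively valued entities allocated to that player, and send the remaining entities to $\bot$. This gives two placements that use at least $\lambda(X^*,Y^*)$ stable triples.

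Our linear program has a variable $z_{ess'}\geq 0$ for every stable triple. It also has variables $x_{es}\geq0$ and $y_{es'}\geq 0$ for the positions of $e$ at times $t$ and $t+1$, respectively. Put
\[
\bar x_{es}=x_{es}+\sum_{s'}z_{ess'},\qquad \bar y_{es'}=y_{es'}+\sum_{s}z_{ess'}.
\]
The program $\mathrm{LP}(t,\ell,\ell')$ maximizes $\sum z_{ess'}$ subject to $\bar x$ and $\bar y$ satisfying~\eqref{eq:place}. We bound the support of a vertex by counting equations, in the tradition of Lenstra, Shmoys and Tardos~\cite{LST90}. The additional step is to eliminate the inactive entities from the count.

\begin{lemma}
\label{lem:sparse}
At a vertex of $\mathrm{LP}(t,\ell,\ell')$ with objective value $\zeta$, at most $2u_t+\zeta$ of the $z$-variables are positive.
\end{lemma}
\begin{proof}
Write $u=u_t$. Call an active entity \emph{full} if its $z$-variables sum to $1$, and let $\phi\leq\zeta$ be the number of full entities. Let $Z$ be the number of positive $z$-variables. Let $N$ be the number of positive variables, of all three kinds, that belong to active entities. An active entity that is not full has a positive $x$-variable and a positive $y$-variable, so $N\geq Z+2(u-\phi)$. It therefore suffices to show that $N\leq 4u-\phi$.

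Form a graph $G$ whose vertices are the inactive entities, the slots at time $t$, and $\bot$. Join $e$ to $s$ if $x_{es}>0$. Every component contains a slot or $\bot$, because every inactive entity has an edge. Consider a component that avoids $\bot$. By~\eqref{eq:place}, the $\bar x$-mass that its slots receive from active entities equals its number of slots minus its number of entities. Call the component \emph{loaded} if this integer is positive. The active entities have total mass $u$, so at most $u$ components are loaded. Define $G'$ in the same way from the $y$-variables. It also has at most $u$ loaded components.

Consider perturbations of the $N$ positive variables of the active entities that preserve
\begin{enumerate}
\item[(a)] the total $\bar x$-mass and the total $\bar y$-mass of each active entity, and
\item[(b)] the mass that each loaded component of $G$ or $G'$ receives from the active entities.
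\end{enumerate}
The two equations in (a) coincide for a full entity. So there are at most $(2u-\phi)+2u$ homogeneous equations. If $N>4u-\phi$, they have a non-zero solution.

We extend this solution to the inactive entities. Take a spanning tree of each component of $G$. Root it at $\bot$ if possible, and at a slot otherwise. Process the non-root vertices from the leaves upwards, and at each one perturb the variable on its parent edge so that its equation in~\eqref{eq:place} is restored. The root $\bot$ has no equation. In a component rooted at a slot, the mass received from the active entities has not changed. This follows from (b) if the component is loaded, and otherwise none of the $N$ variables contributes to that mass. The mass received from the entities of the component has not changed either. The other slots of the component satisfy their equations, so the root does too. Treat $G'$ in the same way.

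We now have a non-zero direction that preserves all equations and changes only positive variables. This is impossible at a vertex.
\end{proof}

Algorithm~\ref{alg:pair} rounds an optimal vertex with the help of the bilinear form
\[
\Gamma(\xi,\psi)=\sum_{(e,s,s')\text{ stable}}\xi_{es}\psi_{es'}.
\]
On two placements, $\Gamma$ counts the stable triples used.

\begin{algorithm}[ht]
\caption{SparsePair$(t,\ell,\ell')$}
\label{alg:pair}
\begin{algorithmic}[1]
\STATE $(x,y,z)\leftarrow$ an optimal vertex of $\mathrm{LP}(t,\ell,\ell')$
\STATE $\xi\leftarrow$ a placement at time $t$ that maximizes $\Gamma(\cdot,\bar y)$
\STATE $\psi\leftarrow$ a placement at time $t+1$ that maximizes $\Gamma(\xi,\cdot)$
\STATE return the allocations $(X,Y)$ given by $\xi$ and $\psi$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:pair}
Suppose that the values are binary and the levels $\ell,\ell'$ are feasible. \emph{SparsePair}$(t,\ell,\ell')$ returns in polynomial time a pair $(X,Y)$ with $\nu(X)\geq\ell$ and $\nu(Y)\geq\ell'$. If some pair of allocations reaches these levels and has stability $k$, then
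\[
\lambda(X,Y)\geq\frac{k^2}{2u_t+k}\geq\frac{k^2}{3u_t}.
\]
If $\ell=\ell'=0$, then $\lambda(X,Y)=u_t$.
\end{lemma}
\begin{proof}
Two placements that use at least $k$ stable triples give a feasible point of the program, so its optimum $\zeta$ is at least $k$. For every stable triple, both $\bar x_{es}$ and $\bar y_{es'}$ are at least $z_{ess'}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sparse},
\[
\lambda(X,Y)\geq\Gamma(\xi,\psi)\geq\Gamma(\xi,\bar y)\geq\Gamma(\bar x,\bar y)\geq\sum z_{ess'}^2\geq\frac{\zeta^2}{2u_t+\zeta}.
\]
The last expression increases with $\zeta$, and $k\leq u_t$. If $\ell=\ell'=0$, there are no slots, and $(e,\bot,\bot)$ is stable for every active $e$.
\end{proof}

\subsection{Online algorithm}

The online algorithm uses a default allocation $B_t$ for each $I_t$. It also uses a non-empty \emph{menu} $\mathcal M_t$ of pairs $(X,Y)$, where $X$ is an allocation for $I_t$ and $Y$ is one for $I_{t+1}$. For binary values, $B_t$ is an optimal allocation, and $\mathcal M_t$ consists of the outputs of SparsePair$(t,\ell,\ell')$ for all pairs of feasible levels. This menu has at most $(mn+1)^2$ members and depends only on $I_t$ and $I_{t+1}$.

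At time $t$, Algorithm~\ref{alg:menu} holds a tentative allocation $T_t$. It either outputs $T_t$, or discards it and starts a new pair from the menu. Gains that are promised for the next step count half. This is the discounting, or doubling, rule of Jayram et al.~\cite{JKKSS01} and Bampis et al.~\cite{BEST21}. We apply it to the gain over the default allocations, so that the factor lost by the rule does not affect their fairness. Iteration $0$ is executed at time $1$, just before iteration $1$.

\begin{algorithm}[ht]
\caption{MenuMaxmin}
\label{alg:menu}
\begin{algorithmic}[1]
\STATE $A_{-1}\leftarrow\emptyset$; \ $T_0\leftarrow\emptyset$
\FOR{$t=0$ to $\tau$}
\STATE $h_t\leftarrow\lambda(A_{t-1},T_t)+\nu(T_t)-\nu(B_t)$
\STATE $g_t\leftarrow\max_{(X,Y)\in\mathcal M_t}\bigl\{\nu(X)-\nu(B_t)+\frac12\bigl(\lambda(X,Y)+\nu(Y)-\nu(B_{t+1})\bigr)\bigr\}$
\IF{$g_t>h_t$}
\STATE $(A_t,T_{t+1})\leftarrow$ a pair that attains $g_t$
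\ELSE
\STATE $(A_t,T_{t+1})\leftarrow(T_t,B_{t+1})$
\ENDIF
\STATE output $A_t$ if $t\geq 1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}

We begin with a bound that holds for arbitrary values, defaults and menus.

\begin{lemma}
\label{lem:menu}
For any pairs $(X_t,Y_t)\in\mathcal M_t$, $t\in[0,\tau]$, the output $A$ of \emph{MenuMaxmin} satisfies
\[
\val(A)\geq\frac14\nu(B)+\sum_{t=0}^{\tau}\Bigl(\frac12\nu(X_t)+\frac14\nu(Y_t)+\frac14\lambda(X_t,Y_t)\Bigr).
\]
\end{lemma}
\begin{proof}
Define $h_{\tau+1}$ as in line~3. The instances $I_0$ and $I_{\tau+1}$ are empty, so $h_0=h_{\tau+1}=0$. Let $c_t=\lambda(A_{t-1},A_t)+\nu(A_t)-\nu(B_t)$. We claim that
\[
c_t+\tfrac12h_{t+1}\geq\max\{g_t,h_t\}.
\]

Case 1: $g_t>h_t$. The left side equals $g_t+\lambda(A_{t-1},A_t)$, which is at least $g_t$.

Case 2: $g_t\leq h_t$. Here $c_t=h_t$ and $h_{t+1}=\lambda(A_t,B_{t+1})\geq0$.

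The claim implies that $c_t+\frac12h_{t+1}-\frac12h_t\geq\frac12g_t$. Summing over $t$ gives $\val(A)-\nu(B)\geq\frac12\sum_tg_t$. Now bound $g_t$ from below by the expression in line~4 at $(X_t,Y_t)$. The terms that involve the defaults contribute $-\frac34\nu(B)$ to the right side, and the lemma follows.
\end{proof}

\begin{theorem}
\label{thm:sqrt}
For binary values, \emph{MenuMaxmin} is a deterministic 1-lookahead algorithm that takes polynomial time per step. For every solution $O$ and every $\eps\in[0,3/4]$, its output satisfies
\[
\val(A)\geq(1-\eps)\cdot\nu(O)+\frac13\sqrt{\eps\Bigl(1-\frac{4\eps}{3}\Bigr)}\cdot\lambda(O).
\]
In particular, it has guarantee $(1-\eps,\sqrt{\eps}/4)$ for every $\eps\in[0,1/4]$.
\end{theorem}
\begin{proof}
The running time follows from Lemma~\ref{lem:pair}. Note that $\nu(B)\geq\nu(O)$, and let $k_t=\lambda(O_t,O_{t+1})$. We apply Lemma~\ref{lem:menu} twice. First, take the pairs computed for the levels $\nu(O_t)$ and $\nu(O_{t+1})$. By Lemma~\ref{lem:pair} and the Cauchy--Schwarz inequality,
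\begin{equation}
\val(A)\geq\nu(O)+\sum_t\frac{k_t^2}{12u_t}\geq\nu(O)+\frac{\lambda(O)^2}{12U}. \label{eq:fair}
\end{equation}
Second, take the pairs computed for the levels $0$ and $0$. They give
\begin{equation}
\val(A)\geq\frac{\nu(O)}4+\frac U4. \label{eq:stable}
\end{equation}
Let $\theta=4\eps/3$. Adding $1-\theta$ times~\eqref{eq:fair} to $\theta$ times~\eqref{eq:stable}, and using the inequality of arithmetic and geometric means, we obtain
\begin{align*}
\val(A)&\geq(1-\eps)\nu(O)+\frac{(1-\theta)\lambda(O)^2}{12U}+\frac{\theta U}{4}\\
&\geq(1-\eps)\nu(O)+\sqrt{\frac{\theta(1-\theta)}{12}}\cdot\lambda(O).
\end{align*}
This is the stated bound. The last claim holds because $\frac13\sqrt{2/3}>\frac14$.
\end{proof}

Two other menus provide a comparison for arbitrary values. If running time is unrestricted, take optimal defaults and let $\mathcal M_t$ contain all pairs. Lemma~\ref{lem:menu} with $(X_t,Y_t)=(O_t,O_{t+1})$ then gives the guarantee $(1,1/4)$. If only a $\rho$-approximation algorithm is available, use it for the defaults, and let $\mathcal M_t$ contain $(B_t,B_{t+1})$ and one pair with stability $u_t$. Then $\val(A)\geq\nu(B)$ and $\val(A)\geq\frac14\nu(B)+\frac14U$. This gives the guarantee $((1-\eps)\rho,\eps/3)$ for all $\eps\leq3/4$.

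Theorem~\ref{thm:sqrt} is aimed at small $\eps$. To obtain a good ratio for the whole objective, we combine the same pairs differently.

\begin{theorem}
\label{thm:ratio}
For binary values, there is a deterministic polynomial-time offline algorithm with approximation ratio $\frac{10}{19}$. For every $w\geq1$, there is a randomized polynomial-time $w$-lookahead algorithm with competitive ratio $\frac{10w}{19w+9}$ against an oblivious adversary.
\end{theorem}
\begin{proof}
For each $t\in[0,\tau]$, choose the pair in $\mathcal M_t$ that maximizes $\nu(X)+\nu(Y)+\lambda(X,Y)$. As in~\cite{CTW22}, we concatenate pairs that do not overlap. The pairs with even $t$ form a solution $D^0$, and those with odd $t$ form a solution $D^1$. Each can be produced with 1-lookahead. Let $\bar D$ be the average of their objective values. With $O$ and $k_t$ as before, Lemma~\ref{lem:pair}, the Cauchy--Schwarz inequality and~\eqref{eq:U} give
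\[
\bar D\geq\nu(O)+\frac12\sum_t\frac{k_t^2}{2u_t+k_t}\geq\nu(O)+\frac{\lambda(O)^2}{4U+2\lambda(O)}\geq\nu(O)+\frac{\lambda(O)^2}{10\Lambda}.
\]
Since $\lambda(O)^2+9\Lambda^2-10\Lambda\lambda(O)=(\Lambda-\lambda(O))(9\Lambda-\lambda(O))\geq0$, it follows that
\begin{equation}
\bar D+\tfrac9{10}\Lambda\geq\val(O). \label{eq:ratio}
\end{equation}
So the best of $D^0$, $D^1$ and a solution of maximum stability has value at least $\frac{10}{19}\val(O)$.

Let $\gamma=\frac{10w}{19w+9}$. The online algorithm follows $D^0$ or $D^1$ with probability $\gamma/2$ each. Otherwise, it cuts time into blocks of $w+1$ steps with a uniformly random offset, and it maximizes the stability within each block. Each transition is cut with probability $\frac1{w+1}$, so this option earns at least $\frac{w}{w+1}\Lambda$ in expectation. We have $(1-\gamma)\frac{w}{w+1}=\frac9{10}\gamma$. By~\eqref{eq:ratio}, the expected objective value is at least $\gamma\cdot\val(O)$.
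\end{proof}

For $w\geq10$, the online ratio exceeds the previous offline ratio of $1/2$.

\section{Hardness}

A \emph{projection game} consists of a bipartite multigraph $(V_1\cup V_2,F)$, alphabets $\Sigma_1$ and $\Sigma_2$, and a map $\pi_f:\Sigma_1\to\Sigma_2$ for every edge $f$. A labeling gives each vertex of $V_i$ a label from $\Sigma_i$. It satisfies $f$ if $\pi_f$ maps the label of the end in $V_1$ to the label of the end in $V_2$. Let $\omega$ be the largest fraction of edges satisfied by a labeling. We use two known results.
\begin{enumerate}
\item[(H1)] For every $\eta>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish $\omega\geq1/2$ from $\omega\leq q^{-1+\eta}$ in games with $|\Sigma_1|,|\Sigma_2|\leq q$. This is due to Minzer and Zheng~\cite{MZ24}.
\item[(H2)] For every $\delta>0$, it is NP-hard to distinguish $\omega=1$ from $\omega\leq\delta$ in games on biregular graphs whose degrees and alphabet sizes depend only on $\delta$~\cite{Raz98,Feige98}.
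\end{enumerate}
In both reductions below, a player \emph{likes} an entity at a given time if the value is positive, and the restriction list of an entity consists of the players who like it.

\subsection{One positive value per player}

\begin{theorem}
\label{thm:hard1}
Assume that $\mathrm{P}\neq\mathrm{NP}$. For every $\eta\in(0,1/2)$ and every sufficiently small $\eps>0$, no deterministic polynomial-time offline algorithm has guarantee $(1-\eps,\eps^{1/2-\eta})$, even if $\tau=2$ and all values are $0$ or $1$.
\end{theorem}
\begin{proof}
Let $q$ be the power of two in $[\eps^{-1/2},2\eps^{-1/2})$, and take a game from (H1). By duplicating labels, we may assume that $|\Sigma_1|=q$. Set $\Delta=1/(q|F|)$. For every $f\in F$ and $a\in\Sigma_1$, create a \emph{main entity} $(f,a)$ and a player called its \emph{home}. Fix a linear order on the main entities.

For $i\in\{1,2\}$, $r\in V_i$ and $b\in\Sigma_i$, define the \emph{chain} $(r,b)$ of time $i$. It consists of the main entities $(f,a)$ with $f$ incident to $r$ such that $a=b$ if $i=1$, and $\pi_f(a)=b$ if $i=2$. At each time, the chains partition the main entities. List a chain as $e_1,\ldots,e_k$, where $k\geq 0$, in increasing order if $i=1$ and in decreasing order if $i=2$. Let $p_j$ be the home of $e_j$. Add a player $p_0$, the \emph{head}, and an entity $e_{k+1}$, the \emph{tail}. At time $i$, the head likes $e_1$, and $p_j$ likes $e_j$ and $e_{j+1}$ for $j\in[1,k]$.

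For each $r\in V_i$, add one \emph{token} entity that is liked at time $i$ by the heads of all chains of $r$. Add also one \emph{sink} player who likes the tails of these chains at time $i$. At the other time, each of these heads and sinks likes only a new private entity. All positive values are $1$. Because of the private entities, each allocation has fairness $0$ or $1$.

Only the main entities have non-empty lists at both times. Apart from its home, a main entity is liked at time $1$ by a head of time $1$ or by the home of a smaller entity. At time $2$, it is liked by a head of time $2$ or by the home of a larger entity. So an entity earns a reward exactly when it is a main entity that is at home at both times. Hence every solution has stability at most $1$, and a solution with fairness less than $2$ has objective value at most $2$.

We claim that the largest stability of a solution with fairness $2$ is $\omega/q$. Given a labeling, treat each vertex $r$ as follows. In the chain of its label, give the token to the head, every main entity to its home, and the tail to the sink. In its other chains, give $e_{j+1}$ to $p_j$ for $j\in[0,k]$. Hand out the private entities. This solution has fairness $2$, and it earns one reward for each satisfied edge.

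Conversely, take a solution with fairness $2$. A head without the token must receive $e_1$. Then $p_1$ must receive $e_2$, and so on, so no main entity of that chain is at home. Label each vertex by the chain whose head has its token, or arbitrarily if there is none. If $(f,a)$ earns a reward, the ends of $f$ have the labels $a$ and $\pi_f(a)$. So there are at most $\omega|F|$ rewards. This proves the claim.

If $\omega\leq q^{-1+\eta}$, every solution has objective value at most $2+q^{-2+\eta}$. If $\omega\geq1/2$, every optimal solution has fairness $2$ and stability at least $1/(2q)$, so an algorithm with guarantee $(1-\eps,\beta)$ earns at least $2-2\eps+\beta/(2q)$. It distinguishes the two cases unless
\[
\beta\leq4\eps q+2q^{-1+\eta}\leq8\eps^{1/2}+2\eps^{1/2-\eta/2}.
\]
For small $\eps$, the right side is less than $\eps^{1/2-\eta}$.
\end{proof}

\begin{corollary}
\label{cor:matching}
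Consider two graphs, each with a perfect matching and at most $2N$ vertices, whose union is bipartite. The problem of choosing a perfect matching in each so as to maximize the number of common edges has a polynomial-time $1/\sqrt{3N}$-approximation. It has no polynomial-time constant-ratio approximation unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}
\begin{proof}
View one side of the union as entities, the other as players, and the edges as values $1$. A player who is absent from a graph likes a new private entity at that time. The allocations that reach level $1$ then correspond to the perfect matchings. If the optimum is $k\geq1$, Lemma~\ref{lem:pair} gives at least $\lceil k^2/(3N)\rceil\geq k/\sqrt{3N}$ common edges.

In the proof of Theorem~\ref{thm:hard1}, the number of players equals the number of entities with non-empty lists at each time. So the solutions with fairness $2$ are exactly the pairs of perfect matchings, and the largest number of common edges is $\omega|F|$. By (H1), this number is NP-hard to approximate within any constant ratio.
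\end{proof}

\subsection{Two positive values per player}

In the previous reduction, the optimal solution keeps at most a $1/q$ fraction of the active entities in place. A second positive value lets us hide a solution that keeps all of them in place. To make every two time steps conflict, we use the multi-prover idea of Feige~\cite{Feige98}. The players in the construction resemble the heavy and light agents of~\cite{CCK09}.

\begin{theorem}
\label{thm:hard2}
Assume that $\mathrm{P}\neq\mathrm{NP}$, and let $\alpha,\beta\geq0$ satisfy $\alpha+\beta>1$. No deterministic polynomial-time offline algorithm has guarantee $(\alpha,\beta)$. This holds even if there are only two distinct positive values and every $I_t$ is a disjoint union of instances whose size is bounded by a constant that depends on $\alpha$ and $\beta$.
\end{theorem}
\begin{proof}
Choose a constant $\tau\geq2$ with $\alpha\tau+\beta(\tau-1)>\tau+1$. Take a game from (H2) with $\delta=\tau^{-3}$. The \emph{main entities} are the tuples $e=(f_1,\ldots,f_\tau)$ of edges that share their end in $V_2$, with repetitions allowed. Let $M$ be their number, and set $\Delta=1/M$. Write $r_t(e)$ for the end of $f_t$ in $V_1$, and $\pi_{e,t}$ for $\pi_{f_t}$. By biregularity, for every $t$ and every $r\in V_1$, exactly $d=M/|V_1|$ main entities have $r_t(e)=r$. The number $d$ is a constant.

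There is a player $(e,\sigma)$, called a \emph{keeper}, for every main entity $e$ and $\sigma\in\Sigma_2$. There is a player $(r,a)$, called a \emph{collector}, for every $r\in V_1$ and $a\in\Sigma_1$. The positive values at time $t$ are as follows.
\begin{itemize}
\item A main entity $e$ has value $1$ for all keepers $(e,\sigma)$.
\item Every keeper $(e,\sigma)$ has a \emph{coupon} for time $t$. This entity has value $1$ for the keeper, and value $1/d$ for every collector $(r_t(e),a)$ with $\pi_{e,t}(a)=\sigma$.
\item Every $r\in V_1$ has $|\Sigma_1|-1$ \emph{tokens} for time $t$. They have value $1$ for all collectors $(r,a)$.
\end{itemize}
Coupons and tokens have empty lists at all other times. The instance $I_t$ splits into one part of constant size for each $r\in V_1$. That part contains the collectors and tokens of $r$, the $d$ main entities with $r_t(e)=r$, and their keepers and coupons.

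A collector likes exactly $d$ coupons at each time, and some collector of each $r$ receives no token. So every solution has fairness at most $\tau$. Only the main entities are active, so every solution has stability at most $\tau-1$.

Suppose that $\omega=1$, and fix a labeling that satisfies all edges. At all times, give each main entity $e$ to the keeper $(e,\sigma)$, where $\sigma$ is the label of the shared end of its edges. At time $t$, give the coupon of this keeper to the collector $(r_t(e),a)$, where $a$ is the label of $r_t(e)$. Give the other keepers their coupons, and give the other collectors one token each. Every player receives value $1$ and no main entity moves. Hence every optimal solution has fairness $\tau$ and stability $\tau-1$. An algorithm with guarantee $(\alpha,\beta)$ therefore earns more than $\tau+1$.

Suppose that $\omega\leq\delta$, and let $C$ be any solution. For every $t$ and $r$, choose a collector $(r,a_t(r))$ that has no token in $C_t$. Let $\sigma_t(e)=\pi_{e,t}(a_t(r_t(e)))$. Say that $e$ is \emph{pinned} at time $t$ if $C_t$ gives it to the keeper $(e,\sigma_t(e))$.

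At least $M\nu(C_t)$ main entities are pinned at time $t$. To see this, assume that $\nu(C_t)>0$. Each collector $(r,a_t(r))$ holds at least $d\nu(C_t)$ coupons. These come from keepers $(e,\sigma_t(e))$ for distinct entities $e$ with $r_t(e)=r$. Each such keeper needs a positive value, and so it must hold $e$. Summing over $r$ gives the count. Let $j_e$ be the number of times that $e$ is pinned, and let $k_e$ be the number of rewards that it earns. We have shown that
\begin{equation}
\val(C)\leq\frac1M\sum_e(j_e+k_e). \label{eq:pinned}
\end{equation}

Call $e$ \emph{exceptional} if $\sigma_s(e)=\sigma_t(e)$ for some $s\neq t$. Fix $s\neq t$. Label $V_1$ by $a_s$. Label each vertex of $V_2$ by $\pi_f(a_t(r))$, where $f$ is a uniformly random incident edge and $r$ is its end in $V_1$. In a uniformly random main entity, $f_s$ is a uniformly random edge, and $f_t$ is an independently chosen random edge at the same vertex of $V_2$. So the expected fraction of edges satisfied by our labeling equals the fraction of main entities with $\sigma_s(e)=\sigma_t(e)$. This fraction is thus at most $\delta$. It follows that at most $\tau^2\delta M$ main entities are exceptional.

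An entity that is not exceptional is pinned to $j_e$ different players. It misses a reward between any two consecutive times at which it is pinned. So $k_e\leq(\tau-1)-(j_e-1)$, that is, $j_e+k_e\leq\tau$. An exceptional entity has $j_e+k_e\leq2\tau$. By~\eqref{eq:pinned}, $\val(C)\leq\tau+\tau^3\delta=\tau+1$. The algorithm would therefore distinguish the two cases of (H2).
\end{proof}

On these inputs, every step can be solved by exhaustive search within its parts. The better of a solution of maximum fairness and one of maximum stability then has guarantee $(1-\eps,\eps)$ for every $\eps\in[0,1]$. So Theorem~\ref{thm:hard2} is tight at every $\eps$.

\section{Conclusion}

Assuming P $\neq$ NP, we determined the exponent at which fairness is traded for stability in polynomial time when single steps are easy. It is $1/2$ for binary values and $1$ once a second positive value is allowed. In both cases, 1-lookahead attains the best offline exponent. For binary values, a factor of $\eps^{-o(1)}$ remains between our two bounds, and we do not know the best approximation ratio. Our algorithms coordinate each allocation with only one of its two neighbors in time. A rounding method that handles both neighbors could improve on $10/19$.

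\begin{thebibliography}{99}

\bibitem{Barriers}
Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan.
Preprint, arXiv:2612.30711, 2026.

\bibitem{BEM18}
E.~Bampis, B.~Escoffier, and S.~Mladenovic.
Fair resource allocation over time.
In {\em Proceedings of AAMAS}, pages 766--773, 2018.

\bibitem{BEST21}
E.~Bampis, B.~Escoffier, K.~Schewior, and A.~Teiller.
Online multistage subset maximization problems.
{\em Algorithmica}, 83:2374--2399, 2021.

\bibitem{BD05}
I.~Bez\'akov\'a and V.~Dani.
Allocating indivisible goods.
{\em ACM SIGecom Exchanges}, 5:11--18, 2005.

\bibitem{CCK09}
D.~Chakrabarty, J.~Chuzhoy, and S.~Khanna.
On allocating goods to maximize fairness.
In {\em Proceedings of FOCS}, pages 107--116, 2009.

\bibitem{Cheng21}
S.-W. Cheng.
Multistage online maxmin allocation of indivisible entities.
arXiv:2112.00320, 2021.

\bibitem{CTW22}
M.~Chimani, N.~Troost, and T.~Wiedera.
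Approximating multistage matching problems.
{\em Algorithmica}, 84:2135--2153, 2022.

\bibitem{Feige98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
{\em Journal of the ACM}, 45:634--652, 1998.

\bibitem{JKKSS01}
T.S. Jayram, T.~Kimbrel, R.~Krauthgamer, B.~Schieber, and M.~Sviridenko.
Online server allocation in a server farm via benefit task systems.
In {\em Proceedings of STOC}, 2001.

\bibitem{LST90}
J.K. Lenstra, D.B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
{\em Mathematical Programming}, 46:259--271, 1990.

\bibitem{MZ24}
D.~Minzer and K.Z. Zheng.
Near optimal alphabet-soundness tradeoff PCPs.
In {\em Proceedings of STOC}, 2024. arXiv:2404.07441.

\bibitem{Raz98}
R.~Raz.
A parallel repetition theorem.
{\em SIAM Journal on Computing}, 27:763--803, 1998.

\end{thebibliography}

\end{document}
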